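# The multiscale Barker proposal: optimal robustness to tuning in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Livingstone and Zanella proved that the spectral gap of the Barker proposal is of order $\lambda$ when one coordinate of the target is shrunk by a factor $\lambda$. We show that a different noise distribution makes this loss logarithmic, with the same acceptance rule and one gradient evaluation per iteration. Under their assumptions, a monotone rate $\psi(\lambda)$ is attainable exactly when $\int_0^1\psi(\lambda)\lambda^{-1}d\lambda<\infty$. We then consider strongly log-concave targets on $\mathbb R^d$ with condition number $\kappa$, rescaled coordinatewise by unknown factors in $[\varepsilon,1]$, at most $k$ of which are below the largest. For $\varepsilon\le 1/d$, the best worst-case gap over all noise distributions is
$$\frac{1}{\kappa\sqrt{kd}\,\log(1/\varepsilon)},$$
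up to a factor $\log^2(2\kappa d)$, and an explicit scheme attains it. We also find the exact order of the gap with Gaussian noise under arbitrary coordinatewise rescaling.

## 1 Introduction

Gradient-based Markov chain Monte Carlo methods scale well with dimension when their step sizes match the target. The coordinates of a target often have very different scales, however, and these are rarely known in advance. It is therefore useful to know how much efficiency can be guaranteed without tuning.

Livingstone and Zanella (2022), hereafter LZ, studied this question by shrinking one coordinate by a factor $\lambda\downarrow0$ while keeping the algorithm fixed. They showed that the spectral gaps of the Langevin and Hamiltonian algorithms vanish exponentially fast, whereas that of their Barker proposal is $\Theta(\lambda)$ (LZ, Theorem 4.1; we use the numbering of the arXiv version). With $k$ shrunken coordinates their argument gives a lower bound of order $\lambda^k$. Dimension dependence was treated separately, and Vogrinc et al. (2023) later established $d^{-1/3}$ scaling for well-tuned schemes on smooth product targets.

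More recent work randomises the step size. Grazzi et al. (2026) show that this gives gaps of order at least $1/h$ when the proposal variance is too large by a factor $h$. Qin (2026) proves that the Metropolis-adjusted Langevin algorithm with a suitable uniformly random step size has gap at least of order $1/(\kappa\sqrt{d\log(2\kappa d)})$ on smooth strongly log-concave targets. If some coordinates are shrunk by $\lambda$, that bound loses a factor $\lambda^2$ through the condition number. Single-coordinate updates achieve a gap of order $1/(\kappa d)$ when matched to the conditional scales (Secchi and Zanella, 2025). These guarantees either lose a power of the mismatch or require the scales to be known.

This article determines what the Barker proposal can achieve through the choice of its noise distribution. Section 2 finds the gap for Gaussian noise under any coordinatewise rescaling. It then improves the rate $\Theta(\lambda)$, under the assumptions of LZ, and characterises all attainable rates. Section 3 introduces a noise distribution that is random in both scale and sparsity. Section 4 contains the main result: with this noise the loss $\lambda^k$ becomes $1/(\sqrt k\log(1/\lambda))$, the factor $1/(\kappa\sqrt d)$ is retained, and no noise distribution does better, up to logarithms of $\kappa d$. All proofs are in the supplement.

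### 1.1 Setup and notation

The target is $\pi\propto e^{-U}$ with $U\in C^1(\mathbb R^d)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. Products and quotients of vectors are coordinatewise. The symbols $c,C$ denote positive universal constants that may change between lines.

A *noise distribution* is a probability measure $\mu$ on $\mathbb R^d$ that is invariant under changing the sign of any coordinate. From $x$, the Barker scheme draws $z\sim\mu$. Independently for each $i$, it sets $w_i=z_i$ with probability $1/(1+e^{z_i\partial_iU(x)})$ and $w_i=-z_i$ otherwise. Thus $w$ has law $b(x,w)\mu(dw)$, where
$$b(x,w)=\prod_{i=1}^d\frac{2}{1+e^{w_i\partial_iU(x)}}=\prod_{i=1}^d\frac{e^{-w_i\partial_iU(x)/2}}{\cosh(w_i\partial_iU(x)/2)}.\tag{1}$$
The move to $x+w$ is accepted with probability
$$\alpha(x,w)=\min\Big\{1,\frac{\pi(x+w)b(x+w,-w)}{\pi(x)b(x,w)}\Big\}.\tag{2}$$
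This is the algorithm of LZ when $\mu$ is a product of copies of a symmetric density.

The function $J(x,w)=\pi(x)b(x,w)\alpha(x,w)$ satisfies $J(x,w)=J(x+w,-w)$, so the chain is $\pi$-reversible for every $\mu$. Its Dirichlet form and (right) spectral gap are
$$\mathcal E_\mu(f)=\frac12\iint\{f(x+w)-f(x)\}^2J(x,w)\,dx\,\mu(dw),\qquad \operatorname{Gap}(\pi,\mu)=\inf_f\frac{\mathcal E_\mu(f)}{\operatorname{Var}_\pi f},\tag{3}$$
with the infimum over non-constant $f\in L^2(\pi)$. Finally, $\gamma_\sigma=N(0,\operatorname{diag}(\sigma_i^2))$ for $\sigma\in[0,\infty)^d$, and $\gamma=N(0,\mathbb I_d)$.

## 2 Robustness to tuning and the choice of noise

### 2.1 Framework

For $\lambda\in(0,\infty)^d$ let $\pi^{(\lambda)}(x)\propto\pi(x/\lambda)$, and let $\lambda_{\min},\lambda_{\max}$ be the extreme entries of $\lambda$. The noise distribution is not allowed to depend on $\lambda$. If $\mu^\lambda$ is the law of $z/\lambda$ for $z\sim\mu$, a change of variables in (3) gives
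$$\operatorname{Gap}(\pi^{(\lambda)},\mu)=\operatorname{Gap}(\pi,\mu^\lambda).\tag{4}$$

### 2.2 Gaussian noise

**Condition 2.1.** $U\in C^2$, $-\mathbb I_d\preceq\nabla^2U\preceq\mathbb I_d$, and there is $C_P\ge1$ such that $\operatorname{Var}_\pi f\le C_P\|\nabla f\|^2$ for all locally Lipschitz $f$.

Any other bound on the Hessian can be absorbed into $\lambda$. Convexity is not required.

**Theorem 2.1.** *Under Condition 2.1 there is $C_\pi<\infty$, depending only on $\pi$, such that for all $\lambda\in(0,\infty)^d$*
$$\frac{c}{C_P\max(1,\lambda_{\max}^2)}\prod_{i=1}^d\Big(1+\frac{C}{\lambda_i^2}\Big)^{-1/2}\le\operatorname{Gap}(\pi^{(\lambda)},\gamma)\le\frac{C_\pi}{\max(1,\lambda_{\max}^2)}\prod_{i=1}^d\min(1,\lambda_i).$$

For fixed $\pi$ the two sides have the same order, uniformly in $\lambda$. For the Barker scheme on these targets, this settles two questions from Sections 2.4 and 2.5 of LZ. Stretching coordinates costs $\lambda_{\max}^{-2}$. When several coordinates shrink, each contributes its own factor, so the smallest scale alone does not determine the rate. In particular the loss $\lambda^k$ is real. Positivity of the gap is here a conclusion rather than a hypothesis. For the random walk Metropolis, positivity under a Poincaré inequality is proved in arXiv:2612.42881.

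### 2.3 Attainable rates

For a scalar $\ell>0$, write $\pi^{(\ell)}$ for the case $\lambda=(\ell,1,\dots,1)$. The next condition is implied by the hypotheses of Theorem 4.1 of LZ.

**Condition 2.2.** There are a product $\mu_0$ of copies of a symmetric density and $\ell_0\in(0,1]$ such that $\operatorname{Gap}(\pi,\mu_0)>0$ and $\mu_0(\ell w_1,w_2,\dots,w_d)\ge\mu_0(w)$ for all $w$ and all $0<\ell<\ell_0$.

**Theorem 2.2.** *Assume Condition 2.2 and let $\psi:(0,1]\to(0,\infty)$ be non-decreasing. A noise distribution $\mu$ with*
$$\liminf_{\ell\downarrow0}\frac{\operatorname{Gap}(\pi^{(\ell)},\mu)}{\psi(\ell)}>0$$
*exists if and only if $\int_0^1\psi(\ell)\,d\ell/\ell<\infty$. In that case $\mu$ can be taken to be a product of copies of a symmetric density.*

The algorithm of LZ can therefore achieve the rate $\{\log(1/\ell)\}^{-1-a}$ for any $a>0$, but not for $a=0$. This is consistent with their upper bound, which assumes a bounded noise density.

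## 3 The multiscale Barker proposal

The noise used in Theorem 2.2 draws an independent scale for each coordinate. When many coordinates are badly scaled, it is very unlikely to choose all of these scales well at once. We instead draw a single scale, and apply it to a random set of coordinates of random size.

Let $\omega=(\omega_m)_{m\in\mathbb Z}$ be a probability vector and $N=\lceil\log_2(2d)\rceil$.

> **Algorithm 1. One iteration of the multiscale Barker scheme**
>
> **Require:** current state $x$.
> 1. Draw $j$ uniformly from $\{0,\dots,N\}$ and, independently, $m\sim\omega$.
> 2. Form $I\subseteq\{1,\dots,d\}$ by including each index independently with probability $2^{-j}$.
> 3. Draw independent $z_i\sim N(0,4^{-m})$ for $i\in I$, and set $z_i=0$ for $i\notin I$.
> 4. Independently for each $i$, set $w_i=z_i$ with probability $1/(1+e^{z_i\partial_iU(x)})$, and $w_i=-z_i$ otherwise.
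>
> **Output:** $x+w$ with probability (2), and $x$ otherwise.

This is the Barker scheme whose noise distribution $\mu_\omega$ is the law of $z$. Proposals with widely varying scales and random numbers of updated coordinates are an established heuristic in gradient-free sampling; see Brewer and Foreman-Mackey (2018).

To see what to expect, suppose that $k$ coordinates are narrow and $2^{-j}\approx1/k$. A given coordinate is then selected, with no other narrow coordinate, with probability of order $1/k$. The block has about $d/k$ elements, so gradient information allows a squared step of relative size $\sqrt{k/d}$. The product of these two factors is $1/\sqrt{kd}$.

**Remark 3.1.** The case $j=0$ shows that $\mathcal E_{\mu_\omega}$ is at least $\omega_m/(N+1)$ times the Dirichlet form of the Gaussian Barker scheme with step size $2^{-m}$. Lower bounds on gaps or expected squared jump distances for that scheme therefore carry over, up to this factor.

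## 4 Robustness, scaling and optimality results

### 4.1 Robustness and scaling with dimension

**Condition 4.1.** $U\in C^2$ and $\kappa^{-1}\mathbb I_d\preceq\nabla^2U\preceq\mathbb I_d$.

Here $\kappa$ is the condition number before rescaling. That of $\pi^{(\lambda)}$ can be as large as $\kappa\lambda_{\max}^2/\lambda_{\min}^2$.

**Theorem 4.1.** *There are universal $c,c_0>0$ with the following property. Assume Condition 4.1, let $1\le k\le d$, and let $\lambda\in(0,\infty)^d$ have at most $k$ entries smaller than $\lambda_{\max}$. Then*
$$\operatorname{Gap}(\pi^{(\lambda)},\mu_\omega)\ge\frac{c\,\omega_*}{\kappa\sqrt{kd}\,\log^2(2\kappa d)},\qquad \omega_*=\min\Big\{\omega_m:\frac{c_0\lambda_{\min}}{\sqrt d}\le2^{-m}\le\lambda_{\max}\Big\}.$$

The $k$ small entries may all be different, and $k=d$ covers every $\lambda$. The choice $\omega_m\propto\{(2+|m|)\log^2(2+|m|)\}^{-1}$ gives an algorithm with no tuning parameters, for which
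$$\operatorname{Gap}(\pi^{(\lambda)},\mu_\omega)\ge\frac{c}{\kappa\sqrt{kd}\,\log^2(2\kappa d)\,\Lambda\log^2\Lambda},\qquad\Lambda=2+\log d+\max_i|\log\lambda_i|.$$
When $\lambda=(1,\dots,1)$ this has the same powers of $\kappa$ and $d$ as the bound of Qin (2026) for the tuned Langevin algorithm, with larger logarithmic factors.

**Remark 4.1.** It suffices to count the entries below $\lambda_{\max}/2$. Indeed, with $\lambda_i'=\min(\lambda_i,\lambda_{\max}/2)$, the density $\pi^{(\lambda/\lambda')}$ satisfies Condition 4.1 with $4\kappa$, and rescaling it by $\lambda'$ gives $\pi^{(\lambda)}$.

### 4.2 Optimality

Let $\mathcal C(d,\kappa,k,\varepsilon)$ be the class of targets $\pi^{(\lambda)}$ covered by Theorem 4.1 for which $\lambda\in[\varepsilon,1]^d$.

**Theorem 4.2.** *Let $d\ge4$, $\kappa\ge4$, $1\le k\le d$ and $0<\varepsilon\le1/d$. Then*
$$\frac{c}{\kappa\sqrt{kd}\,\log(1/\varepsilon)\log^2(2\kappa d)}\le\sup_\mu\ \inf_{\tilde\pi\in\mathcal C(d,\kappa,k,\varepsilon)}\operatorname{Gap}(\tilde\pi,\mu)\le\frac{C}{\kappa\sqrt{kd}\,\log(1/\varepsilon)},$$
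*where the supremum is over all noise distributions. The lower bound is achieved by Algorithm 1 with $\omega$ uniform on $\{m:c_0\varepsilon/\sqrt d\le2^{-m}\le1\}$.*

The upper bound allows $\mu$ to depend on all four parameters, whereas the algorithm uses neither $k$ nor $\kappa$. The dependence on $\varepsilon$ is exact.

## 5 Discussion

The polynomial sensitivity of the Barker proposal to tuning comes from its noise distribution. With multiscale noise, the cost of not knowing the scales is logarithmic in their range and grows as the square root of the number of narrow coordinates.

The optimality statements concern Barker schemes with a fixed noise distribution. They do not cover adaptive algorithms, step-size searches (Biron-Lattes et al., 2024) or Hessian-based proposals (Vu et al., 2026). The factor $\log^2(2\kappa d)$ between the bounds of Theorem 4.2 remains open. So does the optimal rate when higher derivatives of $U$ are bounded, since our upper bound uses rapidly oscillating Hessians.

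---

# Supplement

## A Tools for bounding spectral gaps

Two facts are used throughout. By (3), $\mathcal E_\mu$ is linear and monotone in $\mu$. Since $b\le2^d$,
$$J(x,w)\le2^d\min\{\pi(x),\pi(x+w)\}.\tag{5}$$

The first two lemmas approximate a function with small Dirichlet form by one with small gradient. The first gives an exact bound and is useful for short steps. The second allows longer steps at the price of an additive error.

**Lemma A.1.** *Let $U\in C^2$, $-\mathbb I_d\preceq\nabla^2U\preceq\mathbb I_d$ and $\sigma\in(0,1]^d$. For each bounded measurable $f$ there is a bounded Lipschitz $h$ with*
$$\|f-h\|^2+\sum_i\sigma_i^2\|\partial_ih\|^2\le Ce^{60|\sigma|^2}\mathcal E_{\gamma_\sigma}(f).$$

*Proof.* Let $P$ be the Barker kernel with noise $\gamma_\sigma$. Let $K(x,\cdot)$ be the law of $x+w^1+w^2+w^3$, where the $w^j$ are independent with law $b(x,w)\gamma_\sigma(dw)$.

*Step 1: comparison of $K$ and $P^3$.* The map $s\mapsto\log(1+e^s)$ is 1-Lipschitz, so
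$$|\log b(x',w)-\log b(x,w)|\le|w|\,|x'-x|.$$
Also $b(x,-w)=e^{w\cdot\nabla U(x)}b(x,w)$ and $U(x+w)-U(x)-w\cdot\nabla U(x)\le|w|^2/2$. Together these give $\alpha(x,w)\ge e^{-3|w|^2/2}$.

The joint density of three successive accepted increments is therefore at least $\exp(-\frac52\sum_j|w^j|^2)$ times the density of $(w^1,w^2,w^3)$. Sign changes preserve lengths, so $\mathbb E\sum_j|w^j|^2=3|\sigma|^2$. With $a=e^{-60|\sigma|^2}$, Markov's inequality gives
$$K(x,A)\le a^{-1}P^3(x,A)+\tfrac18\quad\text{for all }x,A.\tag{6}$$

*Step 2: regularity of $K$.* We claim that
$$\|K(x,\cdot)-K(x',\cdot)\|_{TV}\le3\,|(x-x')/\sigma|.\tag{7}$$
We use the Hellinger distance, $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It dominates total variation and decreases under measurable maps, and $H^2$ is subadditive over products.

Bobkov et al. (2014, Proposition 4.1 of the arXiv version) show that a sum of three independent variables, whose densities have total variation at most $v$ as functions, has Fisher information at most $3v^2/2$. The density of $w_i^j$ is log-concave and bounded by $1/\sigma_i$, so we may take $v=2/\sigma_i$. Translating a density with Fisher information $\mathcal I$ by $s$ gives $H^2\le s^2\mathcal I/4$. Moving the starting point from $x$ to $x'$, with the gradient held fixed, therefore gives $H^2\le\frac32|(x-x')/\sigma|^2$.

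Next, $|\partial_g\sqrt{2/(1+e^{wg})}|\le|w|$ for real $w,g$. Changing the gradient from $\nabla U(x)$ to $\nabla U(x')$ therefore gives
$$H^2\le3\,|\sigma(\nabla U(x)-\nabla U(x'))|^2\le3\,|(x-x')/\sigma|^2.$$
The triangle inequality proves (7).

*Step 3: construction of $h$.* We may assume $f\ge0$. Let $\vartheta$ equal $0$ on $[0,\frac13]$, equal $1$ on $[\frac23,1]$, and be linear in between. Set
$$h(x)=\int_0^\infty\vartheta\big(K(x,\{f>s\})\big)\,ds,\qquad R(x)^2=\frac8a\int\{f(y)-f(x)\}^2P^3(x,dy).$$
The function $h$ is bounded, and Lipschitz by (7). By (6) and Markov's inequality, $K(x,\{|f-f(x)|>R(x)\})\le\frac14$. The integrand defining $h(x)$ is thus $1$ for $s<f(x)-R(x)$ and $0$ for $s>f(x)+R(x)$. Hence $|h-f|\le R$.

If the left side of (7) is at most $\frac1{12}$, the integrands at $x$ and $x'$ agree outside this interval of length $2R(x)$. Since $\vartheta$ is 3-Lipschitz, (7) gives $|\sigma\nabla h|\le18R$ almost everywhere. Finally, the triangle inequality along three stationary steps gives $\|R\|^2\le(8/a)\cdot18\,\mathcal E_{\gamma_\sigma}(f)$. ∎

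The next proof compares the proposal with the Langevin diffusion, as Chewi et al. (2021) and Qin (2026) do for the Langevin algorithm.

**Lemma A.2.** *There is a universal $c_1\in(0,1]$ with the following property. Let $U$ be as in Lemma A.1, let $n\ge d$ and $\log(3n)\le t\le\sqrt n$, and suppose $0<\sigma_i^2\le\eta:=c_1/(t\sqrt n)$ for all $i$. For each measurable $f:\mathbb R^d\to[0,1]$ there is a weakly differentiable $h$ with*
$$\|f-h\|^2+\sum_i\sigma_i^2\|\partial_ih\|^2\le C\{\mathcal E_{\gamma_\sigma}(f)+e^{-t}\}.$$

*Proof.* Replacing $U(x)$ by $U(\sigma x)$, we may assume that the noise is $\gamma$ and that $\nabla U$ is $\eta$-Lipschitz. Let $\mathbb P$ be the law on $[0,1]$ of the stationary diffusion $dX_s=-\frac12\nabla U(X_s)ds+dB_s$, and put $g=\nabla U(X_0)$.

*Step 1: the gradient is small.* Integrating the inequality $e^{-U(x)+v\cdot\nabla U(x)}\le e^{-U(x-v)+\eta|v|^2/2}$ gives the known bound $\mathbb Ee^{v\cdot g}\le e^{\eta|v|^2/2}$ (see Altschuler and Chewi, 2023). Averaging it over $v\sim N(0,\mathbb I_d/(2\eta))$ gives $\mathbb Ee^{|g|^2/(4\eta)}\le2^{n/2}$. Hence the event
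$$G=\{\max_ig_i^2\le4\eta t,\ |g|^2\le8\eta n\}$$
fails with probability at most $2ne^{-2t}+2^{n/2}e^{-2n}\le2e^{-t}$.

*Step 2: freezing the drift.* Let $\mathbb Q$ be the law of the process with the same initial distribution and constant drift $-g/2$. Both drifts are globally Lipschitz given $X_0$, and Girsanov's theorem gives
$$Z:=\frac{d\mathbb Q}{d\mathbb P}=e^{M_1-[M]_1/2},\qquad M_s=\frac12\int_0^s\{\nabla U(X_r)-g\}\cdot dB_r.$$
By Doob's inequality applied to $e^{|B_s|^2/4}$, we have $\sup_s|B_s|^2\le8n$ except with probability $e^{-t}$. On this event and $G$, the quantity $D=\sup_s|X_s-X_0|$ satisfies $D\le\sqrt{8n}+|g|/2+\eta D/2$, so $D\le9\sqrt n$. Then $[M]_1\le21\eta^2n\le1/(2t)$ if $c_1$ is small.

The exponential martingale inequality gives $\mathbb P(M_1\le-1,\ [M]_1\le1/(2t))\le e^{-t}$. Therefore $\mathbb P(Z<e^{-2})\le4e^{-t}$.

*Step 3: from drift to skewness.* Under $\mathbb Q$ we have $w:=X_1-X_0=\xi-g/2$, with $\xi\sim\gamma$ independent of $X_0$. By (1), the density of the Barker increment relative to this one is $Y=e^{|g|^2/8}/\prod_i\cosh(w_ig_i/2)$. Since $\log\cosh s\le s^2/2$,
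$$-8\log Y\le\sum_ig_i^2(\xi_i^2-1)-\sum_ig_i^3\xi_i+\frac14\sum_ig_i^4.$$
On $G$ we have $\max_ig_i^2\le4c_1/t$ and $\sum_ig_i^4\le32c_1^2/t$.

Condition on $X_0$. By Laurent and Massart (2000, Lemma 1), the first sum exceeds $2(t\sum_i g_i^4)^{1/2}+2t\max_i g_i^2$ with probability at most $e^{-t}$. The Gaussian term $-\sum_i g_i^3\xi_i$ exceeds $(2t\sum_i g_i^6)^{1/2}$ with probability at most $e^{-t}$. On $G$, both thresholds and the last term are at most $Cc_1$. For small $c_1$ we obtain $\mathbb Q(Y<e^{-1})\le4e^{-t}$, and so
$$\mathbb P(YZ<e^{-3})\le\mathbb P(Z<e^{-2})+e^2\,\mathbb Q(Y<e^{-1})\le Ce^{-t}.$$

*Step 4: comparison of Dirichlet forms.* Let $F$, $\Pi$ and $\Pi'$ be the images under $(X_0,X_1)$ of the measures $YZ\,\mathbb P$, $\mathbb P$ and $1\{YZ<e^{-3}\}\mathbb P$. Then $F\ge e^{-3}(\Pi-\Pi')$.

The measure $F$ is the joint law of a stationary point and its Barker proposal. The accepted part is $F\wedge F^{\mathsf T}$, where $\mathsf T$ swaps the two points. The diffusion is reversible, so $\Pi=\Pi^{\mathsf T}$ and
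$$F\wedge F^{\mathsf T}\ge e^{-3}(\Pi-\Pi'-\Pi'^{\mathsf T}).$$
Put $\mathcal L=\Delta-\nabla U\cdot\nabla$ and $h=e^{\mathcal L/2}f$. Then
$$\langle f,f-h\rangle=\frac12\int\{f(y)-f(x)\}^2\,d\Pi\le e^3\mathcal E_\gamma(f)+Ce^{-t}.$$
For $y\ge0$ we have $(1-e^{-y/2})^2+ye^{-y}\le3(1-e^{-y/2})$. The spectral theorem gives $\|f-h\|^2+\|\nabla h\|^2\le3\langle f,f-h\rangle$. Undoing the change of variables completes the proof. ∎

For a vector field $v$ write $\nabla^*v=v\cdot\nabla U-\operatorname{div}v$, so that $\nabla^*\nabla=-\mathcal L$. We combine the two lemmas in a form suited to block updates.

**Lemma A.3.** *Assume Condition 4.1. Let $n\ge1$, $t\ge\log(3n)$ and*
$$\tau^2=\frac{c_1}{\sqrt n\,\min(t,\sqrt n)}.\tag{8}$$
*Let $1\le|I|\le n$, with $0<\sigma_i\le\tau$ for $i\in I$ and $\sigma_i=0$ otherwise. If $f:\mathbb R^d\to[0,1]$ is measurable and $v$ is a $C_c^\infty$ vector field with $v_i=0$ for $i\notin I$, then*
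$$\langle f,\nabla^*v\rangle^2\le C\{\mathcal E_{\gamma_\sigma}(f)+e^{-t}\}\Big(\|\nabla^*v\|^2+\sum_{i\in I}\sigma_i^{-2}\|v_i\|^2\Big).$$

*Proof.* Suppose first that $I=\{1,\dots,d\}$. If $t\le\sqrt n$, take $h$ from Lemma A.2. Otherwise $|\sigma|^2\le1$, and we take $h$ from Lemma A.1. Now write $\langle f,\nabla^*v\rangle=\langle f-h,\nabla^*v\rangle+\langle\nabla h,v\rangle$ and apply Cauchy–Schwarz.

For general $I$, the scheme fixes $x_{I^c}$ and acts as the Barker scheme for the conditional law of $x_I$, which also satisfies Condition 4.1. Apply the first case to each conditional law. Then take square roots, integrate over $x_{I^c}$, and use Cauchy–Schwarz again. ∎

## B Proofs

### B.1 Proofs for Section 2

*Proof of Theorem 2.1.* By (4) we may use target $\pi$ and noise $\gamma_\sigma$ with $\sigma=1/\lambda$. Put $\tau_i=\min(\sigma_i,1)$. Comparing densities gives $\gamma_\tau\le\gamma_\sigma\prod_i(\sigma_i/\tau_i)$. For bounded $f$, let $h$ be given by Lemma A.1 with step sizes $\tau$. Then
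$$\operatorname{Var}_\pi f\le2\|f-h\|^2+2C_P\|\nabla h\|^2\le\frac{CC_P}{\min_i\tau_i^2}\prod_i\Big(\frac{\sigma_i}{\tau_i}e^{60\tau_i^2}\Big)\mathcal E_{\gamma_\sigma}(f).$$
The $i$th factor is at most $(1+e^{120}\sigma_i^2)^{1/2}$. Truncation extends the inequality to $L^2(\pi)$, which proves the lower bound.

A Poincaré inequality implies that Lipschitz functions have exponential tails (Bakry et al., 2014, Section 4.4). So there are $a,A>0$, depending on $\pi$, with
$$\int\min\{\pi(x),\pi(x+w)\}\,dx\le2\pi(|x|\ge|w|/2)\le Ae^{-a\sum_i|w_i|}.$$
Take $f(x)=x_j$, where $\lambda_j=\lambda_{\max}$. By (5),
$$\mathcal E_{\gamma_\sigma}(f)\le2^dA\int w_j^2e^{-a\sum_i|w_i|}\gamma_\sigma(dw).$$
The integral factorises. Up to constants depending on $a$, coordinate $i\ne j$ contributes at most $\min(1,1/\sigma_i)$, and coordinate $j$ at most $\min(\sigma_j^2,1/\sigma_j)$. This gives the upper bound. ∎

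*Proof of Theorem 2.2.* Suppose the integral is finite. By monotonicity we can define a probability vector $\omega_m\propto\psi(2^{-m})$, $m\ge0$. Let $\mu$ be the law of $(2^{-m_i}z_i)_{i\le d}$, where $z\sim\mu_0$ and $m_1,\dots,m_d\sim\omega$ are independent.

Given $\ell<\ell_0$, choose $m\ge0$ with $a:=2^m\ell\in[\ell_0/2,\ell_0)$. On the event $(m_1,\dots,m_d)=(m,0,\dots,0)$, the rescaled noise in (4) has density $a\mu_0(aw_1,w_2,\dots,w_d)\ge a\mu_0(w)$. Hence
$$\operatorname{Gap}(\pi^{(\ell)},\mu)\ge\tfrac12\ell_0\,\omega_0^{d-1}\omega_m\operatorname{Gap}(\pi,\mu_0).$$
Since $\psi(2^{-m})\ge\psi(\ell)$, this proves sufficiency.

Conversely, let $\mu$ be any noise distribution and let $\pi_1$ be the first marginal of $\pi$. Fix a non-zero, compactly supported Lipschitz function $\varphi$ on $\mathbb R$, and put
$$D(s)=\int\{\varphi(x+s)-\varphi(x)\}^2\min\{\pi_1(x),\pi_1(x+s)\}\,dx.$$
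The function $D$ is even, $D(s)=O(s^2)$, and
$$\int D(s)\,ds\le2\iint\{\varphi(x)^2\pi_1(y)+\varphi(y)^2\pi_1(x)\}\,dx\,dy<\infty.$$
Thus $\int_0^\infty D(s)\,ds/s<\infty$. Using the test function $\varphi(x_1)$ with (4) and (5),
$$\operatorname{Var}_{\pi_1}(\varphi)\int_0^1\operatorname{Gap}(\pi^{(\ell)},\mu)\frac{d\ell}\ell\le2^d\int\!\!\int_0^1D(w_1/\ell)\frac{d\ell}\ell\,\mu(dw)\le2^d\int_0^\infty D(s)\frac{ds}s.$$
This proves necessity. ∎

### B.2 Proof of Theorem 4.1

We choose the step size according to the mass of the support of the test function, as Qin (2026) does for sets. The blocks are combined by duality and Bochner's formula, a standard method for variance bounds (see Barthe and Cordero-Erausquin, 2013). This keeps the result linear in $1/\kappa$, in $\omega_*$ and in the probability of selecting a coordinate.

We use three standard facts about $\mathcal L=\Delta-\nabla U\cdot\nabla$ under Condition 4.1.

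- **(a)** $C_c^\infty$ is a core for $\mathcal L$ in $L^2(\pi)$, because $\pi$ is positive and locally Lipschitz (Wielens, 1985).
- **(b)** The semigroup is hypercontractive: $\|e^{s\mathcal L}f\|\le\|f\|_{L^q(\pi)}$ for $q=1+e^{-2s/\kappa}$ (Bakry et al., 2014, Sections 5.2 and 5.7).
- **(c)** For $C_c^\infty$ vector fields, integration by parts gives $\|\nabla^*v\|^2=\int(\sum_{i,j}\partial_iv_j\,\partial_jv_i+v^{\mathsf T}\nabla^2U\,v)\,d\pi$. With Frobenius norms, it follows that $\|\nabla^*v\|^2\le\|\nabla v\|^2+\|v\|^2$, and that $\|\nabla^2u\|\le\|\mathcal Lu\|$ for $u\in C_c^\infty$.

By (4) we work with target $\pi$ and write $\mathcal E=\mathcal E_{\mu_\omega^\lambda}$.

*Step 1: selecting coordinates.* Let $p=2^{-\lceil\log_2(2k)\rceil}$, so that $1/(4k)<p\le1/(2k)$, and let $n=3d/k$. Let $I$ contain each index independently with probability $p$. If $1\le|I|\le n$, define $I^\circ$ as the set of $i\in I$ at which $\lambda_i$ is minimal over $I$. Otherwise put $I^\circ=\emptyset$.

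Condition on $i\in I$. The probability that $I$ contains another index $l$ with $\lambda_l<\lambda_{\max}$ is at most $kp\le\frac12$. The probability that $|I\setminus\{i\}|>2d/k$ is at most $\frac14$. If neither occurs then $i\in I^\circ$. Hence
$$q_i:=\mathbb P(i\in I^\circ)\ge\frac p4\ge\frac1{16k}.\tag{9}$$

*Step 2: selecting scales.* Fix $f:\mathbb R^d\to[0,1]$ with $\pi(f>0)=e^{-r}\in(0,\frac12]$. Put $t=r+C_1\log(2\kappa d)$, where $C_1\ge4$ is a universal constant chosen below. Then $t\ge\log(3n)$, and we define $\tau$ by (8). Note that $c_1/(3d)\le\tau^2\le1$.

When $I^\circ\ne\emptyset$, choose $m=m(I)$ with $\tau/2<2^{-m}/\min_{i\in I}\lambda_i\le\tau$, and set $\sigma^I_i=2^{-m}\lambda_i^{-1}1\{i\in I\}$. Then $\sigma_i^I\le\tau$ on $I$ and $\sigma_i^I>\tau/2$ on $I^\circ$. With $c_0=\sqrt{c_1/12}$ we have $\omega_{m(I)}\ge\omega_*$. Keeping only these components of the mixture gives
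$$\mathbb E_I\big[1\{I^\circ\ne\emptyset\}\,\mathcal E_{\gamma_{\sigma^I}}(f)\big]\le\frac{N+1}{\omega_*}\mathcal E(f).\tag{10}$$

*Step 3: combining the blocks.* For $u\in C_c^\infty$ define $v_i^I=q_i^{-1}1\{i\in I^\circ\}\,\partial_iu$. Then $\mathbb E_Iv^I=\nabla u$, so $\mathbb E_I\nabla^*v^I=-\mathcal Lu$. By (9) and (c),
$$\mathbb E_I\|v^I\|^2\le16k\|\nabla u\|^2,\qquad\mathbb E_I\|\nabla^*v^I\|^2\le16k(\|\mathcal Lu\|^2+\|\nabla u\|^2).$$
Lemma A.3, Cauchy–Schwarz over $I$, and (10) now give
$$\langle f,\mathcal Lu\rangle^2\le Ck\Big\{\frac{N+1}{\omega_*}\mathcal E(f)+e^{-t}\Big\}\big(\|\mathcal Lu\|^2+\tau^{-2}\|\nabla u\|^2\big).\tag{11}$$
By (a), this holds for every $u$ in the domain of $\mathcal L$.

*Step 4: choosing $u$.* Take $u=(\beta-\mathcal L)^{-1}f$ with $\beta=r/\kappa$. The spectral theorem gives $\|\mathcal Lu\|\le\|f\|$ and $\|\nabla u\|^2\le\|f\|^2/\beta$. Since $y/(\beta+y)\ge\frac12(1-e^{-y/\beta})$ for $y\ge0$, it also gives
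$$\langle f,-\mathcal Lu\rangle\ge\tfrac12\big(\|f\|^2-\|e^{\mathcal L/(2\beta)}f\|^2\big).$$
Apply (b), for which $q=1+e^{-1/r}$, followed by Hölder's inequality on $\{f>0\}$. Since $r\ge\log2$,
$$\|e^{\mathcal L/(2\beta)}f\|^2\le e^{-r(2/q-1)}\|f\|^2=e^{-r\tanh(1/(2r))}\|f\|^2\le e^{-0.4}\|f\|^2.$$
Hence $\langle f,-\mathcal Lu\rangle\ge\|f\|^2/7$.

Moreover,
$$k\Big(1+\frac1{\beta\tau^2}\Big)\le k\Big(1+\frac{\kappa\sqrt n\,t}{c_1r}\Big)\le CC_1\kappa\sqrt{kd}\,\log(2\kappa d).$$
Substituting into (11), with $C$ independent of $C_1$,
$$\|f\|^2\le CC_1\kappa\sqrt{kd}\,\log(2\kappa d)\Big\{\frac{N+1}{\omega_*}\mathcal E(f)+(2\kappa d)^{-C_1}e^{-r}\Big\}.$$
The coefficient of $e^{-r}$ is at most $CC_12^{2-C_1}$. Fix $C_1$ so that this is at most $\frac18$. We have shown that
$$\|f\|^2\le\Gamma\,\mathcal E(f)+\tfrac18\pi(f>0),\qquad\Gamma=\frac{C\kappa\sqrt{kd}\,\log^2(2\kappa d)}{\omega_*},\tag{12}$$
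whenever $0\le f\le1$ and $\pi(f>0)\le\frac12$.

*Step 5: removing the error term.* We use the dyadic truncation of Bakry et al. (1995). Let $F\in L^2(\pi)$ be non-negative with $\pi(F>0)\le\frac12$. For $j\in\mathbb Z$ set $f_j=\min\{(2^{-j}F-1)_+,1\}$, and put $S=\sum_j4^j\pi(F>2^j)$. Then $\|F\|^2/3\le S\le4\|F\|^2/3$.

Since $\sum_j2^j|f_j(x)-f_j(y)|=|F(x)-F(y)|$, we have $\sum_j4^j\mathcal E(f_j)\le\mathcal E(F)$. Also $\|f_j\|^2\ge\pi(F>2^{j+1})$. Summing (12) for $f_j$ with weights $4^j$ gives $S/4\le\Gamma\mathcal E(F)+S/8$. Therefore $\|F\|^2\le24\Gamma\mathcal E(F)$.

Finally, given $f\in L^2(\pi)$ with median $a$, apply this to $F_\pm=(f-a)_\pm$:
$$\operatorname{Var}_\pi f\le\|F_+\|^2+\|F_-\|^2\le24\Gamma\{\mathcal E(F_+)+\mathcal E(F_-)\}\le24\Gamma\mathcal E(f).\qquad∎$$

### B.3 Proof of Theorem 4.2

The upper bound uses cosine perturbations of a Gaussian, which Chewi et al. (2021) introduced for the Langevin algorithm. We randomise the wavelength so that the argument applies to every noise distribution.

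For $0<a\le1$ let
$$u_a(x)=\frac{x^2}4-\frac{a^2}4\cos(x/a),\qquad x\in\mathbb R,$$
so that $\frac14\le u_a''\le\frac34$. Put $u_0(x)=x^2/4$. Let $\pi_a\propto e^{-u_a}$, let $b_a$ be the corresponding function (1), and define
$$p_+(x)=\pi_a(x)b_a(x,\rho),\qquad p_-(x)=\pi_a(x+\rho)b_a(x+\rho,-\rho),\qquad A_a(\rho)=\int\sqrt{p_+p_-}\,dx.$$
Since $b_a(x,\rho)=1-\tanh(\rho u_a'(x)/2)$ and $u_a$ is even, $p_+$ and $p_-$ are probability densities. Thus $A_a\le1$. A translation of the variable shows that $A_a$ is even.

**Lemma B.1.** *There are universal $c>0$ and $\delta_0\in(0,1]$ with the following property. For $0<\delta\le\delta_0$, let $\bar A(\rho)=\mathbb EA_{\delta/\zeta}(\rho)$ with $\zeta$ uniform on $[1,2]$. Then*
$$1-\bar A(\rho)\ge c\,\delta^2\min(\rho^2,1)\ \text{ for }\rho\ge2\delta,\qquad1-\bar A(\rho)\ge c\ \text{ for }\rho\ge1.$$

*Proof.* Put $a=\delta/\zeta$ and suppose first that $2\delta\le\rho\le1$. By (1), $\log(p_-/p_+)=T+W$, where
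$$W(x)=\log\cosh\frac{\rho u_a'(x)}2-\log\cosh\frac{\rho u_a'(x+\rho)}2$$
and, with $\phi(s)=s\cos s-\sin s$,
$$T(x)=u_a(x)-u_a(x+\rho)+\frac\rho2\{u_a'(x)+u_a'(x+\rho)\}=\frac{a^2}2\,\phi\Big(\frac\rho{2a}\Big)\sin\frac{x+\rho/2}a.$$
On $[0,8]$ we have $|W'|\le C\rho^2$, and $p_\pm$ lie between positive universal constants. Hence
$$1-A_a(\rho)=\frac12\int(\sqrt{p_+}-\sqrt{p_-})^2\ge c\int_0^8(T+W)^2.$$
A shift by half a period, which is less than $4a$, reverses the sign of $T$ and changes $W$ by at most $C\rho^2\delta$. Therefore $\int_0^4T^2\le C\int_0^8(T+W)^2+C\rho^4\delta^2$, which gives
$$1-A_a(\rho)\ge c\,\delta^4\phi\Big(\frac{\zeta\rho}{2\delta}\Big)^2-C\rho^4\delta^2.$$
The function $s^{-2}\mathbb E\phi(\zeta s)^2$ is continuous and positive on $[1,\infty)$, and tends to $\mathbb E\zeta^2/2$. It is therefore bounded away from zero. Averaging over $\zeta$, we find a universal $\rho_0\in(0,1]$ such that $1-\bar A(\rho)\ge c\delta^2\rho^2$ for $2\delta\le\rho\le\rho_0$.

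It remains to show that $A_a(\rho)\le1-c$ for all $\rho\ge\rho_0$ and all small $a$. Since $b_a\le2$, we have $A_a(\rho)\le Ce^{-\rho^2/16}$, which deals with large $\rho$. Both $u_a-u_0$ and its derivative are $O(a)$ uniformly, so $A_a\to A_0$ uniformly on compact sets. Finally, $A_0$ is continuous, and $A_0(\rho)<1$ for $\rho>0$ because then $\log(p_-/p_+)=W\not\equiv0$. ∎

*Proof of Theorem 4.2.* Since $\varepsilon\le1/d$, the stated $\omega$ has at most $C\log(1/\varepsilon)$ support points. The lower bound thus follows from Theorem 4.1.

For the upper bound fix $\mu$, and set
$$q=\frac k{2d},\qquad\delta=\delta_0q^{1/4},\qquad\theta=\sqrt\varepsilon.$$

*Step 1: a random target.* Choose a uniform four-element set $S\subseteq\{1,\dots,d\}$ and a uniform unit vector $\mathbf e\in\mathbb R^S$. Independently for each $i\notin S$, draw $\zeta_i$ uniformly on $[1,2]$, and independently mark $i$ as narrow with probability $q$. Draw $s$ independently, with $\log s$ uniform on $[\log\theta,0]$. Define
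$$U(x)=\frac12\big\{|x_S|^2-(1-\kappa^{-1})(\mathbf e\cdot x_S)^2\big\}+\sum_{i\notin S}u_{\delta/\zeta_i}(x_i).$$
Let $\lambda_i=s\theta$ for narrow $i$, and $\lambda_i=s$ otherwise.

Condition 4.1 holds because $\kappa\ge4$, and $\lambda\in[\varepsilon,1]^d$. By Markov's inequality, with probability at least $\frac12$ there are at most $k$ narrow coordinates. The function $f(x)=\mathbf e\cdot x_S$ has variance $\kappa$ under $\pi$. By (4),
$$\inf_{\tilde\pi\in\mathcal C(d,\kappa,k,\varepsilon)}\operatorname{Gap}(\tilde\pi,\mu)\le\frac2\kappa\,\mathbb E\,\mathcal E_{\mu^\lambda}(f)=\frac1\kappa\int\mathbb E\,\Psi(w)\,\mu(dw),\tag{13}$$
where $\Psi(w)=(\mathbf e\cdot w_S/s)^2\int J(x,w/\lambda)\,dx$. We bound $\mathbb E\Psi(w)$ uniformly in $w$.

*Step 2: factorisation.* Put $\rho_i=|w_i|/s$ and $v=w_S/s$, and let $v^\perp$ be the component of $v$ orthogonal to $\mathbf e$. Bound the minimum defining $J$ by the geometric mean, which factorises over the blocks of $U$. Using $b\le16$ on the Gaussian block,
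$$\Psi(w)\le16\,|v|^2e^{-|v^\perp|^2/8}\prod_{i\notin S}A_{\delta/\zeta_i}(|w_i|/\lambda_i).$$
In four dimensions the angle between $\mathbf e$ and $v$ has density proportional to its squared sine. Hence $\mathbb E_{\mathbf e}e^{-|v^\perp|^2/8}\le C\min(1,|v|^{-3})$. Write $\chi(\rho)=\min(\rho^2,1/\rho)$. Since $|v|/2\le\max_{i\in S}\rho_i\le|v|$,
$$\mathbb E_{\mathbf e}\big[|v|^2e^{-|v^\perp|^2/8}\big]\le C\chi(|v|)\le C\sum_{i\in S}\chi(\rho_i).\tag{14}$$

*Step 3: the remaining coordinates.* Given $S$ and $s$, the factors indexed by $i\notin S$ are independent of each other and of $\mathbf e$. Their means satisfy
$$(1-q)\bar A(\rho_i)+q\bar A(\rho_i/\theta)\le1-c\sqrt q\,\{\min(\rho_i^2,1)-\theta^2\}.$$
There are three cases.

- If $\rho_i\ge2\delta$, use the first part of Lemma B.1 and $q\le\frac12$.
- If $\theta\le\rho_i<2\delta$, use the second part at $\rho_i/\theta$, together with $q\ge\sqrt q\,\rho_i^2/4$.
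- If $\rho_i<\theta$, the right side exceeds one.

Since $d\theta^2\le1$ and $|S|=4$, the product of the means is at most $C\exp\{-c\sqrt q\sum_{i=1}^d\min(\rho_i^2,1)\}$. This bound does not depend on $S$.

*Step 4: averaging over the scale.* Define
$$M(s)=\sum_{i=1}^d\int_0^{|w_i|/s}\chi(r)\frac{dr}r.$$
Then $0\le M(s)\le\frac32\sum_i\min(\rho_i^2,1)$ and $-sM'(s)=\sum_i\chi(\rho_i)$. Combine Step 3 with (14), and average over $S$ and then over $s$:
$$\mathbb E\Psi(w)\le\frac{C}{d\log(1/\varepsilon)}\int_\theta^1\{-M'(s)\}\,e^{-c\sqrt q\,M(s)}\,ds\le\frac{C}{d\sqrt q\,\log(1/\varepsilon)}.$$
Since $d\sqrt q=\sqrt{kd/2}$, substituting into (13) completes the proof. ∎
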